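# Cutting Planes and the Gap between the Optima of Random Covering Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**: Consider the covering program of a random $r$-uniform hypergraph with $n$ vertices and average degree $D$, where $r$ and $D$ are large constants and $D\le e^{r/100}$. With high probability its integral optimum exceeds its rational optimum by a factor $\Omega(\ln D)$. We prove that, also with high probability, $2^{\Omega(n)}$ Chvátal–Gomory or split cuts are needed to raise the rational optimum by more than an absolute constant factor. Weaker lower bounds are obtained for denser matrices and for branch-and-bound with arbitrary integral disjunctions.

## Introduction

The standard way to prove a lower bound for an integer program is to solve its rational relaxation, and then to strengthen the relaxation by cuts. Finitely many cuts always reach the integral optimum. This article asks how much is gained by a limited number of them.

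Let $A$ be an $n\times m$ matrix of zeros and ones, regarded as a hypergraph with $n$ vertices and $m$ edges. Its covering program is

$$\min\sum_v\xi_v,\qquad \sum_{v\in e}\xi_v\ge1\ \text{ for every edge }e,\qquad \xi\ge0 .$$

Following Aharoni, Erdős and Linial [AEL], we write $Z$ for the integral optimum and $q$ for the rational one. Lovász bounded the ratio between them.

**Theorem 1 [Lo]**: If no vertex lies in more than $\Delta$ edges, then $Z\le q(1+\ln\Delta)$.

For an $r$-uniform hypergraph, rounding also gives $Z\le rq$. Among the problems that close [AEL] are the behaviour of $q$ on random matrices and the rate at which cuts improve the relaxation. We take the two together:

1) For a random matrix, can a moderate number of cuts recover a substantial part of the factor $Z/q$?

2) Does branching help?

We allow very general cuts. A *derivation* is a sequence of linear inequalities with arbitrary real coefficients, called *lines*. Each line is an edge constraint, or holds on all of $\{0,1\}^n$, or holds at every point of $\{0,1\}^n$ satisfying two specified earlier lines. The derivation *certifies* $b$ if its last line is $\sum_v\xi_v\ge b$.

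By the theorems of Farkas and Carathéodory, a split cut follows on integral points from two nonnegative combinations of $O(n)$ earlier inequalities. This covers Chvátal–Gomory cuts and lift-and-project cuts. So if $T$ such cuts raise the rational optimum to $b$, a derivation with $O(n(T+1))$ lines certifies $b$. The cuts may depend on the matrix, may be built on earlier cuts, and need not be efficiently computable.

A *branching tree* splits the relaxation at each inner node into $\pi\cdot\xi\le\pi_0$ and $\pi\cdot\xi\ge\pi_0+1$, with arbitrary integral $\pi,\pi_0$. It certifies $b$ if the relaxation at every leaf is infeasible or has value greater than $b-1$.

There are many lower bounds on the number of *rounds* of cuts [CCH], including bounds for covering programs in the Lovász–Schrijver hierarchy [AAT]. Exponential bounds on the *number* of cuts were proved for specially constructed systems by Pudlák [P], Haken and Cook [HC], and Dash [Da]. For random systems, the closest published work is that of Hrubeš and Pudlák [HP] and of Fleming, Pankratov, Pitassi and Robere [FPPR]; see also [So]. It treats Boolean formulas whose clauses have logarithmic length.

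Those arguments divide the variables in two halves, and need each half to fail a given constraint with polynomially small probability. This is not available here. A random set of $O(q)$ vertices misses a given edge with probability bounded away from zero.

Our first result is deterministic, and applies when small families of edges overlap little. Define the *excess* of a family $S$ of edges in a vertex set $V$ by

$$\mathrm{ex}_V(S)=\sum_{e\in S}|e\cap V|-\Big|\bigcup_{e\in S}e\cap V\Big| .$$

**Theorem 2**: There are absolute constants $C_0,c_0>0$ with the following property. Let $U,V_1,V_2$ be sets of vertices with $V_1\cap V_2=\emptyset$ and $|V_1|,|V_2|\le N$. Let $\mathcal E$ be the family of edges that miss $U$. Let $\kappa\ge1$ be an integer, $w>0$, and $C_0\le d\le N/w$. Suppose that for $i=1,2$,

- (i) $|e\cap V_i|\ge w$ for every $e\in\mathcal E$;
- (ii) $\mathrm{ex}_{V_i}(S)\le\kappa|S|$ for every $S\subseteq\mathcal E$ with $|S|\le d$.

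Let $b>|U|+C_0\kappa N/w$. Then every derivation certifying $b$ has at least $2^{c_0d}$ lines. Every branching tree certifying $b$ has at least $2^{c_0d/\log M}/M$ nodes, where $M=2N+m$.

For random matrices this answers both questions negatively.

**Theorem 3**: For every $0<\gamma\le1$ there are $C=O(1/\gamma)$ and $D_0$ with the following property. Choose $m$ edges independently and uniformly among the $r$-subsets of $n$ vertices, and put $D=mr/n$. Assume that

$$\max(D_0,\ \ln^2r)\le D\le e^{r/100},\qquad t:=\frac nr\,D^{-\gamma}\to\infty .$$

Then, with probability tending to one:

- (a) $\dfrac{n}{5r}\le q\le\dfrac nr$ and $Z\ge\dfrac{n}{10r}\ln D$;
- (b) every derivation certifying a bound greater than $Cq$ has at least $2^t$ lines;
- (c) every branching tree certifying a bound greater than $Cq$ has at least $2^{t/\log m}/(2m)$ nodes.

Take $\gamma=1$ and keep $r,D$ bounded. Then $C$ is an absolute constant and (b) gives $2^{\Omega(n)}$ lines, hence $2^{\Omega(n)}$ cuts. If $D$ is close to $e^{r/100}$, then $Z\ge n/2000$, while subexponentially many cuts certify only $O(n/r)$. Thus the order of the ratio $r$ is not improved.

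The parameters may also grow. If $m$ is polynomial in $q$, then for every fixed $\eta>0$, derivations with fewer than $2^{q^{1-\eta}}$ lines gain only a constant factor.

The bound $2^{\Omega(n)}$ is best possible, since $O(2^n+m)$ lines always certify $Z$. To see this, associate with each $0$–$1$ prefix $\sigma$ the inequality

$$\sum_v\xi_v+Z\cdot(\text{number of disagreements of $\xi$ with $\sigma$})\ge Z .$$

It follows from the inequalities of the two extensions of $\sigma$. When $\sigma$ has length $n$, it holds on the cube or follows from one edge constraint.

Several ingredients of the proof are borrowed. The division of the variables in two is used in [HP, FPPR]. Triangles, and the deletion of a few inputs for each line, come from [HC, GGKS]. Signs that are invisible to low moments are a form of quiet planting [KZ]. Truncated likelihood ratios appear in [BHK], and closure arguments in expanding systems in [KMOW]. Bounded independence has recently been applied to the different question of the size of extended formulations [BI]. The main new arguments are Steps e and f, which take the place of the counting in [HC, HP, FPPR].

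**Proof of Theorem 2**: The plan is as follows.

a. A short derivation gives a short sequence of "triangles" in a product of two probability spaces.

b–c. We give each rectangle in this product a weight. The whole product has weight one.

d. Rectangles on which an edge is uncovered have negligible weight. One inference raises the weight of the rectangles inside a triangle from at most $\varepsilon^4$ to at most $\varepsilon$.

e–f. Deleting a small set from each factor brings the weight back to at most $\varepsilon^4$.

g. If there are few lines, then little is deleted, and this is a contradiction.

**Step a**: Let $\delta$ be a small absolute constant, to be fixed in Step c. Put

$$C_1=8\ln(2/\delta),\qquad \rho=C_1\kappa/w,\qquad k=\lceil3\rho N\rceil,\qquad \ell=\lfloor d/2000\rfloor ,$$

and take $C_0=\max(9C_1,2000)$. Then $\ell\ge1$, $\rho N\ge C_1d$ and $b-1>|U|+2k$. If $\rho>1$ or $\mathcal E=\emptyset$, there is a cover of size at most $b-1$, and nothing certifies $b$. We assume otherwise. We may also delete $U$ from $V_1$ and $V_2$, since this does not affect (i) or (ii).

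Let $X$ be the probability space of subsets $x\subseteq V_1$, each vertex being chosen independently with probability $\rho$. Attach to $x$ an independent uniform number in $[0,1]$. It serves only to let us cut sets into parts of equal measure, and we omit it from the notation. Define $Y$ in the same way from $V_2$, and write $\mu$ for both measures. Let $X^0,Y^0$ consist of the sets of size at most $k$. By Chernoff's bound, each has measure at least $1-e^{-\rho N}$.

A *rectangle* is a product of measurable sets $B\subseteq X$ and $B'\subseteq Y$. A *triangle* is a set

$$\{(x,y):f(x)+g(y)<0\},$$

where $f,g$ are real functions of the subsets. For $e\in\mathcal E$, let $R_e$ be the rectangle on which both $x$ and $y$ miss $e$. A *scheme* is a sequence of triangles $T_1,\dots,T_s$ such that, within $X^0\times Y^0$:

- each triangle lies in some $R_e$, or in the union of two earlier triangles;
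- $T_s$ is everything.

We shall prove that

$$\text{every scheme has }s\ge2^{\ell}.\tag{$*$}$$

This implies the bound for derivations. For each line, take the pairs $(x,y)$ for which the incidence vector of $U\cup x\cup y$ violates it. These sets form a scheme.

For trees we use the interpolation theorem of Gläser and Pfetsch [GP], in the following form.

> Consider an integral system in $M$ binary variables $(x,y,u)$, consisting of the bounds on the variables and two blocks $Fx+Gu\le f$ and $F'y+G'u\le f'$, with $G\le0\le G'$. Suppose it has a branching tree with $S$ nodes in which all leaf relaxations are infeasible. Then there is a circuit in the inputs $u$, with $(MS)^{O(\log M)}$ gates, whose value is larger at every $u$ for which the first block has a $0$–$1$ solution than at every $u$ for which the second block has one. Each gate is a nondecreasing real function of at most two arguments.

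Apply this to the blocks

$$\sum_{v\in e\cap V_1}x_v+u_e\ge1\ \ (e\in\mathcal E),\quad \sum_v x_v\le k;\qquad\quad \sum_{v\in e\cap V_2}y_v\ge u_e\ \ (e\in\mathcal E),\quad\sum_v y_v\le k .$$

A rational solution of both, completed by ones on $U$ and zeros elsewhere, is a rational cover of value less than $b-1$. So a tree certifying $b$ restricts to a tree for this system with infeasible leaves.

Let $u^x$ indicate the edges missed by $x$, and $u^y$ the edges met by $y$. For each input and gate of the circuit, take the pairs $(x,y)$ for which its value at $u^x$ exceeds its value at $u^y$. By monotonicity these sets form a scheme. Hence $(*)$ also gives the bound for trees.

**Step b**: We introduce a random sign for each edge. For $e\in\mathcal E$, divide $e\cap V_1$ into $4\kappa$ *parts*, each of size at least $w/(8\kappa)$. A part $J$ is missed by $x$ with probability $\pi_J\le\delta/2$. Put

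$$\varphi_J(x)=\frac{\mathbf 1[x\cap J=\emptyset]-\pi_J}{1-\pi_J},\qquad G_e(x)=\prod_{J\text{ a part of }e}\varphi_J(x).$$

Then $|\varphi_J|\le1$, $\int\varphi_J=0$ and $\int\varphi_J^2\le\delta$. If $x$ misses $e$ then $G_e(x)=1$, and otherwise $|G_e(x)|\le\delta$.

Let $E_x$ denote expectation over independent signs $W_e=\pm1$, $e\in\mathcal E$, with means $G_e(x)$. A *polynomial* is a multilinear polynomial in these signs. We write $W_S=\prod_{e\in S}W_e$ and $\|p\|_x=(E_xp^2)^{1/2}$. For uniformly random signs we write $\langle p\rangle$ for the expectation and $\|p\|$ for the $L_2$ norm.

Define $E_y$ for $y\in Y$ in the same way, but with all means negated. Thus $W_e=1$ under $E_x$ if $x$ misses $e$, and $W_e=-1$ under $E_y$ if $y$ misses $e$. All the estimates below for $X$ hold equally for $Y$.

Call a part of $e\in S$ *private in $S$* if it meets no other edge of $S$. A vertex lying in $i\ge2$ edges of $S$ contributes $i-1\ge i/2$ to the excess. So by (ii), every nonempty $S$ with $|S|\le d$ has an edge with at most $2\kappa$ shared vertices in $V_1$. That edge has a private part. Integrating over this part gives $\int\prod_{e\in S}G_e=0$. Therefore

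$$\int_XE_xp=\langle p\rangle\qquad\text{if }\deg p\le d.\tag1$$

We need a second moment estimate as well. Expand a polynomial in the products $\prod_{e\in S}(W_e-G_e(x))$, which are orthogonal under $E_x$. Let $\mathcal N_x$ multiply the terms of degree $i$ in this expansion by $\delta^{i/2}$. We claim that if $p$ is homogeneous of degree $j\le d/3$ in the signs, then

$$\int_X\|\mathcal N_xp\|_x^2\le(8\delta)^j\|p\|^2.\tag2$$

The left side is a quadratic form in the coefficients of $p$. Since $\mathcal N_xW_S=\prod_{e\in S}\big(G_e+\sqrt\delta\,(W_e-G_e)\big)$, its matrix is

$$\Gamma_{S,S'}=\int\prod_{e\in S\triangle S'}G_e\prod_{e\in S\cap S'}\big(G_e^2+\delta(1-G_e^2)\big),\qquad |S|=|S'|=j .$$

If $J$ is a private part of $e$ in $S$, bound the factor of $e$ in $\Gamma_{S,S}$ by $\varphi_J^2+\delta$ and integrate over $J$. Repeating this gives $\Gamma_{S,S}\le(2\delta)^j$. As $\Gamma$ is a Gram matrix, all its entries are at most $(2\delta)^j$ in absolute value. It remains to show that each row has at most $4^j$ nonzero entries.

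Fix $S$. If $\Gamma_{S,S'}\ne0$, no edge of $S'\setminus S$ has a private part in $S\cup S'$. Each such edge therefore has at least $4\kappa$ shared vertices. Start with $S^*=S$ and adjoin these families $S'$ one at a time. Adjoining $S'$ increases the excess by at least $2\kappa|S'\setminus S^*|$, so at all times

$$\mathrm{ex}_{V_1}(S^*)\ge2\kappa(|S^*|-j).$$

If $|S^*|\le2j$ before a step, then $|S^*|\le3j\le d$ after it, and (ii) forces $|S^*|\le2j$ again. All the families $S'$ thus lie in one set of at most $2j$ edges. This proves (2).

For $\delta\le1/32$, summing over degrees gives the form in which we use it:

$$\int_X\|\mathcal N_xp\|_x\le(8\delta)^{j/2}\|p\|\qquad\text{if all monomials of $p$ have degree in }(j,d/3].\tag3$$

**Step c**: We write $\alpha\lesssim\beta$ if $\alpha\le2^{c\ell}\beta$ for an absolute constant $c$. These constants will not depend on $\delta$ or on the parameters defined next. Choose an integer $A_0$ sufficiently large compared with all of them, and put

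$$L=2^{A_0\ell},\qquad\theta=L^{-5},\qquad\varepsilon=L^{-200}.$$

Then fix $\delta$ by $600\delta=2^{-8000A_0}$, so that

$$\zeta:=(600\delta)^{\ell/2}=\varepsilon^{20}.$$

We use the hypercontractive inequality [O, Theorem 10.21]. For independent signs, each either constant or taking both values with probability at least $1/4$, a polynomial of degree $j$ has $L_4$ norm at most $3^j$ times its $L_2$ norm. Consequently

$$\|pp'\|\le3^{\deg p+\deg p'}\|p\|\,\|p'\|,\tag4$$

and the same holds for every $\|\cdot\|_x$. All our polynomials have degree $O(\ell)$, so the factor in (4) is $\lesssim1$.

If $\deg p\le160\ell$, then Hölder's inequality, (1) and (4) give

$$\int_B\|p\|_x\le\mu(B)^{3/4}\Big(\int_XE_xp^4\Big)^{1/4}\lesssim\mu(B)^{3/4}\|p\|.\tag5$$

Associate with $B\subseteq X$ the polynomial

$$a_B=\sum_{|S|\le\ell}\Big(\int_BE_xW_S\Big)W_S ,$$

and define $a_{B'}$ for $B'\subseteq Y$ likewise. By (1), $a_X=a_Y=1$. For $\deg p\le\ell$ we have $\langle a_Bp\rangle=\int_BE_xp$. Taking $p=a_B$ and using (5), we get

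$$\|a_B\|\lesssim\mu(B)^{3/4}.\tag6$$

For $p$ of higher degree, apply (3) to its terms of degree above $\ell$, noting that $\mathcal N_x$ preserves $E_x$. This gives

$$\Big|\langle a_Bp\rangle-\int_BE_xp\Big|\le\zeta\|p\|\qquad\text{if }\deg p\le d/3.\tag7$$

The *weight* of a rectangle $B\times B'$ is $\|a_Ba_{B'}\|$. The polynomial $a_Ba_{B'}$ is additive when a rectangle is partitioned into rectangles, so weight is subadditive.

**Step d**: We prove two facts about weights.

*A rectangle $B\times B'\subseteq R_e$ has weight at most $\varepsilon$.*

Assume it is nonempty. For $x\in B$ we have $W_e=1$ under $E_x$. So (7), applied to $(1-W_e)^2a_B=2(1-W_e)a_B$, gives $\|(1-W_e)a_B\|\le2\zeta$. Similarly $\|(1+W_e)a_{B'}\|\le2\zeta$. Now

$$2a_Ba_{B'}=(1-W_e)a_B\cdot a_{B'}+a_B\cdot(1+W_e)a_{B'},$$

so the weight is $\lesssim\zeta$ by (4) and (6).

*Suppose that $B\times B'\subseteq T\cup T'$, where $T,T'$ are triangles. If every subrectangle of $B\times B'$ that lies in $T$ or in $T'$ has weight at most $\varepsilon^4$, then $B\times B'$ has weight at most $\varepsilon$.*

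Write $T=\{f+g<0\}$ and $K=\varepsilon^{-5/2}$. Cut $B$ into parts $B_1,\dots,B_K$ of equal measure, with $s_{i-1}\le f\le s_i$ on $B_i$ for some $s_0\le\dots\le s_K$. For each $i$, divide $B'$ into three sets:

- those $y$ with $-g(y)>s_i$, which form with $B_i$ a rectangle in $T$;
- those with $-g(y)\le s_{i-1}$, which form with $B_i$ a rectangle outside $T$, and hence in $T'$;
- the remainder $B_i'$.

The sets $B'_i$ are disjoint. By (4) and (6), the total weight of the rectangles $B_i\times B_i'$ is

$$\lesssim\sum_iK^{-3/4}\mu(B_i')^{3/4}\le K^{-1/2}=\varepsilon^{5/4}.$$

The other rectangles contribute at most $2K\varepsilon^4=2\varepsilon^{3/2}$. The sum is at most $\varepsilon$.

**Step e**: The next statement concerns one factor alone. It says that for most $x$ in an ordered space, the polynomial of the points preceding $x$ cannot nearly annihilate any polynomial of low degree.

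*Let $X_1,\dots,X_L\subseteq X$ be disjoint, each of measure at most $1/L$. Put $X_{<i}=\bigcup_{j<i}X_j$ and $\alpha_i=a_{X_{<i}}$. Call $x\in X_i$ regular if*

$$\|h\alpha_i\|_x\ge\theta\|h\|_x\qquad\text{for all $h$ with }\deg h\le40\ell.\tag8$$

*Then the irregular points have total measure $\lesssim L^{-1/4}$.*

Let $B_i$ be the set of irregular points of $X_i$. For $x\in B_i$, choose $h_x$ of degree at most $40\ell$ with $\|h_x\|_x=1$ and $\|h_x\alpha_i\|_x<\theta$. We can let $h_x$ depend only on $i$ and on the subset $x$, so the choice is measurable. Define

$$\nu_i(p)=\int_{B_i}E_x(h_x^2p),\qquad H_i=\sum_{|S|\le160\ell}\nu_i(W_S)W_S .$$

Thus $\langle H_ip\rangle=\nu_i(p)$ for $\deg p\le160\ell$, and in particular $\langle H_i\rangle=\mu(B_i)$. We shall show that the $H_i$ are small and almost orthogonal.

By (4), $\|h_x^2\|_x\le3^{80\ell}$. So for every $p$,

$$|\nu_i(p)|\lesssim\int_{B_i}\|p\|_x.\tag9$$

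Taking $p=H_i$ and using (5) gives $\|H_i\|\lesssim L^{-3/4}$.

Since $h_x^2$ has degree at most $80\ell$, we also have

$$|E_x(h_x^2p)|\le3^{80\ell}\delta^{-40\ell}\|\mathcal N_xp\|_x .$$

Apply this and (3) to the terms of $p$ of degree above $160\ell$. For $\deg p\le d/3$ we obtain

$$|\langle H_ip\rangle-\nu_i(p)|\le3^{80\ell}\delta^{-40\ell}(8\delta)^{80\ell}\|p\|=(576\delta)^{40\ell}\|p\|\le\zeta\|p\|.\tag{10}$$

The choice of $h_x$, with (4) and (5), gives

$$|\nu_i(\alpha_iH_i)|\le\int_{B_i}\|h_x\alpha_i\|_x\,\|h_xH_i\|_x\lesssim\theta .$$

By (10), $|\langle\alpha_iH_i^2\rangle|\lesssim\theta+\zeta\lesssim\theta$. By (7), applied to the set $X_{<i}$,

$$\int_{X_{<i}}\|H_i\|_x^2\lesssim\theta .$$

If $j<i$ then $B_j\subseteq X_{<i}$, so (9) and the Cauchy–Schwarz inequality give

$$|\langle H_jH_i\rangle|=|\nu_j(H_i)|\lesssim\theta^{1/2}.$$

Finally,

$$\Big(\sum_i\mu(B_i)\Big)^2=\Big\langle\sum_iH_i\Big\rangle^2\le\Big\|\sum_iH_i\Big\|^2\lesssim L\cdot L^{-3/2}+L^2\theta^{1/2}=2L^{-1/2},$$

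as required.

**Step f**: We can now undo the loss of Step d.

*Let $T$ be a triangle, $X'\subseteq X$ and $Y'\subseteq Y$. Suppose that all rectangles in $T\cap(X'\times Y')$ have weight at most $\varepsilon$. Then one can delete measure at most $L^{-1/5}$ from each of $X',Y'$ so that all rectangles of $T$ in the remaining product have weight at most $\varepsilon^4$.*

Write $T=\{f+g<0\}$. Cut $X'$ into parts $X_1,\dots,X_L$ of equal measure, in nondecreasing order of $f$. Cut $Y'$ into $Y_1,\dots,Y_L$ in the same way by $g$. Put $\alpha_i=a_{X_{<i}}$ and $\beta_j=a_{Y_{<j}}$.

Call $(i,j)$ *active* if $T$ meets $X_i\times Y_j$. In that case $X_{<i}\times Y_{<j}\subseteq T$, so by (1),

$$\int_X\|\alpha_i\beta_j\|_x^2=\|\alpha_i\beta_j\|^2\le\varepsilon^2 .$$

Delete every $x$ with $\|\alpha_i\beta_j\|_x>\varepsilon^{3/4}$ for some active pair. By Markov's inequality these points have measure at most $L^2\varepsilon^{1/2}$. Delete also the irregular points on both sides. By Step e, the measure deleted from each side is at most $L^{-1/5}$.

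Consider a nonempty rectangle $B\times B'\subseteq T$ of remaining points, with $B\subseteq X_i$ and $B'\subseteq Y_j$. Then $(i,j)$ is active. Write $a=a_B$, $a'=a_{B'}$ and $\beta=\beta_j$. For $x\in B$, regularity with $h=\beta$ gives

$$\|\beta\|_x\le\varepsilon^{3/4}/\theta\le\varepsilon^{1/2}.$$

Hence $\|\beta^{40}\|_x\lesssim\varepsilon^{20}$ by (4). Put $p=a\beta^{40}$, and note that $\|p\|\lesssim1$. By (7) and (5),

$$\|p\|^2=\langle a\cdot\beta^{40}p\rangle\le\int_B\|\beta^{40}\|_x\|p\|_x+\zeta\|\beta^{40}p\|\lesssim\varepsilon^{20}.$$

Regularity on the other side now lets us remove the factor $\beta^{40}$. For $y\in B'$, apply (8) with $h=a,\ a\beta,\dots,a\beta^{39}$. This gives

$$\|a\|_y\le\theta^{-40}\|p\|_y=\varepsilon^{-1}\|p\|_y .$$

Using (7) for $B'$, then the Cauchy–Schwarz inequality and (1), we get

$$\|aa'\|^2=\langle a'\cdot a^2a'\rangle\le\int_{B'}\|a\|_y\|aa'\|_y+\zeta\|a^2a'\|\lesssim\varepsilon^{-1}\|p\|+\zeta\lesssim\varepsilon^9 .$$

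An arbitrary rectangle of remaining points in $T$ splits into at most $L^2$ rectangles of this kind. Its weight is therefore $\lesssim L^2\varepsilon^{9/2}=L^{-98}\varepsilon^4$. By the choice of $A_0$ it is at most $\varepsilon^4$.

**Step g**: Suppose that $T_1,\dots,T_s$ is a scheme with $s\le L^{1/10}$. We construct

$$X^0\supseteq X^1\supseteq\dots\supseteq X^s,\qquad Y^0\supseteq Y^1\supseteq\dots\supseteq Y^s$$

such that every rectangle in $T_i\cap(X^i\times Y^i)$ has weight at most $\varepsilon^4$. If this has been achieved for all indices below $i$, Step d shows that every rectangle in $T_i\cap(X^{i-1}\times Y^{i-1})$ has weight at most $\varepsilon$. Step f then supplies $X^i$ and $Y^i$.

Since $T_s$ contains $X^0\times Y^0$, the rectangle $X^s\times Y^s$ has weight at most $\varepsilon^4$.

On the other hand, $\rho N\ge C_1d\ge A_0\ell$. So the complements of $X^s$ and $Y^s$ have measure at most

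$$e^{-\rho N}+sL^{-1/5}\le2L^{-1/10}.$$

We have $a_{X^s}=1-a_{X\setminus X^s}$, and likewise for $Y^s$. By (4) and (6),

$$\|a_{X^s}a_{Y^s}-1\|\lesssim L^{-3/40}.$$

The weight of $X^s\times Y^s$ therefore exceeds $1/2$, a contradiction. Hence $s>L^{1/10}\ge2^\ell$, which proves $(*)$. ∎

**Proof of Theorem 3**: Put $Q=n/r$, so that $m=DQ$ and $Q\to\infty$. Throughout, $D_0$ is taken large enough in terms of $\gamma$.

We begin with the two optima. The constant vector $1/r$ shows that $q\le Q$. For the lower bound, give weight $1/(3D)$ to each edge all of whose vertices have degree at most $3D$. This is a fractional matching. By Chernoff's bound, a given edge is left out with probability at most

$$re^{-D/3}\le e^{\sqrt D-D/3}\le1/4 .$$

So $\mathbb Eq\ge Q/4$ by duality.

Deleting an edge lowers $q$ by at most its weight in an optimal fractional matching. These weights lie in $[0,1]$ and sum to $q$. The Efron–Stein inequality therefore gives $\operatorname{Var}q\le\mathbb Eq\le Q$. By Chebyshev's inequality, $q\ge Q/5$ with probability tending to one.

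Next let $k=\lfloor Q\ln D/10\rfloor$, so that $Q\le k\le n/1000$. A random edge misses a given $k$-set with probability at least

$$\Big(1-\frac k{n-r}\Big)^r\ge e^{-2kr/n}\ge D^{-1/5}.$$

Since $\ln r\le\sqrt D$, the expected number of covers of size $k$ is at most

$$(er)^k\exp(-mD^{-1/5})\le\exp(-QD^{4/5}/2)\to0 .$$

This proves (a).

We now verify the hypotheses of Theorem 2. Put

$$\lambda=16\ln D,\qquad N=\lceil\lambda Q\rceil,\qquad w=\lambda/2,\qquad\kappa=\lceil6/\gamma\rceil+1,\qquad d=QD^{-\gamma/2}.$$

As $\lambda\le0.16r$, we can fix in advance disjoint sets $V_1,V_2$ of $N$ vertices each. Note that $d\to\infty$ and $d\le N/w\le3Q$.

Call an edge *good* if it has between $\lambda/2$ and $3\lambda$ vertices in each $V_i$. These numbers are hypergeometric, with mean between $\lambda$ and $\lambda+1$. So an edge fails to be good with probability at most $4e^{-\lambda/8}=4D^{-2}$. With probability tending to one, at most $Q$ edges are not good. Let $U$ consist of one vertex from each of them. Then all edges of $\mathcal E$ are good, and (i) holds.

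For (ii), fix $i$ and a family of $j$ edges. Condition on the sizes of their intersections with $V_i$, assumed to be at most $3\lambda$. Expose the vertices of these intersections one at a time. The excess is the number of exposed vertices that already belong to an earlier edge. Each does so with conditional probability at most

$$\frac{3\lambda j}{N-3\lambda}\le\frac{4j}Q .$$

Thus the probability that the $j$ edges are good and have excess above $\kappa j$ is at most $(3e\lambda)^{\kappa j}(4j/Q)^{\kappa j}$.

There are at most $(eDQ/j)^j$ families of size $j$. For $j\le d$ we have $(j/Q)^{\kappa-1}\le(j/d)D^{-3}$, and $eD(33\lambda)^\kappa\le D^2$ for $D\ge D_0$. So (ii) fails with probability at most

$$2\sum_{1\le j\le d}\Big[eD(33\lambda)^\kappa(j/Q)^{\kappa-1}\Big]^j\le2\sum_{1\le j\le d}\Big(\frac j{2d}\Big)^j=O(1/d).$$

Finally,

$$|U|+C_0\kappa N/w\le4C_0\kappa Q\le20C_0\kappa q .$$

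Take $C=20C_0\kappa$. For $D\ge D_0$ we have $c_0d=c_0D^{\gamma/2}t\ge2t$ and $M=2N+m\le2m$. Theorem 2 now gives (b) and (c). ∎

**Further directions for research:**

Our results concern only the covering half of the dual pair, and their constants are large. This leaves several questions.

1) Is the packing program of a sparse random matrix equally resistant to cuts? Our argument does not apply to it, because one half of the variables can violate a packing constraint by itself.

2) Can $C$ in Theorem 3 be taken arbitrarily close to $1$ when $r$ and $D$ are bounded? A related task is to treat small values of $r$, and in particular vertex covers of sparse random graphs.

3) Is the factor $D^{-\gamma}$ in the exponent necessary? It comes from the size of the smallest families of edges with large excess.

4) Can the factor $\log m$ be removed from the bound for branching trees? It enters only through the interpolation theorem.
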